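# Estimating Mixture Information to a Logarithmic Factor with Pairwise Distances: Unconditional and Product Log-Concave Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a mixture is the average entropy of its components plus the mutual information $I$ between a sample and its component label. Kolchinsky and Tracey gave a lower bound $\hat I$ on this information that uses only pairwise Bhattacharyya distances. We show that

$$\hat I\le I\le K\,\hat I\,\ln\!\big(2+d/\hat I\big),$$

with $K$ a universal constant, for two classes of mixtures on $\mathbb R^d$. The first consists of mixtures of translates of one log-concave density that is unconditional, meaning symmetric under sign changes of the coordinates. The second consists of mixtures whose components are products of one-dimensional log-concave densities. The weights, the locations and the number of components are arbitrary. The order of the logarithm is optimal, and no estimator built from weights, component entropies and pairwise $f$-divergences or overlap integrals can improve it. It follows that an additive channel with unconditional log-concave noise and any set of allowed inputs has capacity within the same logarithmic factor of its cutoff rate.

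## I. Introduction

Mixtures of translates of a fixed density appear as kernel density estimates and as the outputs of additive noise channels. Their entropy rarely has a closed form. The difficult term is the mutual information $I$ between a sample and its component label, which depends on how all the components overlap simultaneously.

Kolchinsky and Tracey [1] proposed estimating this term from overlaps of pairs. Building on [2, 3], they showed that the Bhattacharyya distance gives a lower bound $\hat I$, and that the Kullback–Leibler (KL) divergence gives an upper bound. They left open whether these bounds are optimal within some class.

For Gaussians with a common covariance, the KL divergence is four times the Bhattacharyya distance, so the two bounds are within a factor of four. For a compactly supported kernel, the KL divergence between distinct translates is infinite, and the upper bound is no better than the entropy of the weights. The experiments in [1] nevertheless found the lower bound to be accurate for mixtures of uniform distributions, with no guarantee to explain this.

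Later work has addressed other regimes. Melbourne et al. [4] bound $I$ by the entropy of the weights times a total-variation factor, and they treat well-separated log-concave components. Furuya et al. [5] analyze separated Gaussian mixtures. Lee [6] gives overlap-based approximations that are exact for coincident or disjoint components. For log-concave noise under a power constraint, capacity is known up to additive gaps [7, 8]. These results do not compare $I$ multiplicatively with a pairwise quantity, uniformly in the number of components.

There are also classical comparisons between KL and Hellinger distances [2, 9, 10]. They need a reference density that controls the likelihood ratios, and they lose the logarithm of the controlling constant. The obvious choice, an envelope of the components, is too large in high dimension. For example, translates of the unit cube by vectors of $\ell_1$-norm at most $1/4$ overlap pairwise in at least half their volume, yet their union has volume at least $e^{c\sqrt d}$.

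In this paper, we prove that $I\le K\hat I\ln(2+d/\hat I)$ for every mixture of translates of an unconditional log-concave density. No smoothness, full support or independence of coordinates is assumed. The class includes the Epanechnikov kernel, uniform densities on $\ell_p$ balls for $p\ge1$, and, after a linear change of variables, all elliptical log-concave kernels. In the cube example, the theorem gives $I=O(\ln d)$ however many translates are used. The same bound holds for products of one-dimensional log-concave densities, which may differ between components. This covers all the uniform mixtures studied in [1]. We also show that the logarithm is unavoidable for every estimator based on pairwise divergences, so the Bhattacharyya estimator has the best possible worst-case order on both classes.

The main idea is that a shift with random signs can be imitated by changing only a few coordinates of the noise. The number of changed coordinates is bounded by the Bhattacharyya distance of the shift, and each costs a logarithmic amount of information.

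Section II gives definitions. Section III states the main theorem and proves it for translates, and Section IV treats product densities. Section V proves optimality, and Section VI applies the result to channel capacity. Two supporting inequalities are proved in the appendices.

## II. Background and Definitions

Let $X$ have density $p_X=\sum_{i=1}^N c_ip_i$ on $\mathbb R^d$, with all $c_i>0$, and let $C$ be the component label. We study

$$I:=H(X)-H(X|C)=\sum_i c_i\,\mathrm{KL}(p_i\Vert p_X).$$

With $\mathrm{BD}(p\Vert q):=-\ln\int\sqrt{pq}$, the estimator of [1] is $\hat H_{\mathrm{BD}}=H(X|C)+\hat I$, where

$$\hat I:=-\sum_i c_i\ln\sum_j c_j\,e^{-\mathrm{BD}(p_i\Vert p_j)} .$$

It is shown in [1] that $\hat I\le I$. If $\hat I=0$, all components coincide and $I=0$, so we assume $\hat I>0$. Both quantities are invariant under invertible affine maps of $\mathbb R^d$.

For any densities $\bar q,q_1,\dots,q_N$, we have the standard variational bounds [3]

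$$I\le\sum_i c_i\,\mathrm{KL}(p_i\Vert\bar q),\qquad \mathrm{KL}\Big(p_i\,\Big\Vert\sum_j c_jq_j\Big)\le-\ln\sum_j c_j\,e^{-\mathrm{KL}(p_i\Vert q_j)} .\tag{1}$$

A function is *unconditional* if it depends only on $|x_1|,\dots,|x_d|$. An unconditional convex function is nondecreasing in each $|x_k|$. We write a log-concave density as $p=e^{-V}$, with $V$ convex and lower semicontinuous.

We use the Prékopa–Leindler inequality [11]: if $g(\frac{x+y}2)\ge\sqrt{g_1(x)g_2(y)}$ for nonnegative measurable functions, then $(\int g)^2\ge\int g_1\int g_2$. In particular, marginals and convolutions of log-concave functions are log-concave.

For a log-concave density $f$, define

$$B_f(t):=\mathrm{BD}\big(f\Vert f(\cdot-t)\big),\qquad J_k(f):=\int\frac{(\partial_kf)^2}{f},$$

where the Fisher information $J_k$ will be used only for smooth $f$. The function $B_f$ is convex by Prékopa's theorem, and $B_f(0)=0$. Hence

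$$B_f(st)\le sB_f(t)\qquad(0\le s\le1).\tag{2}$$

It is unconditional when $f$ is, and it does not increase when $f$ is convolved with a probability measure. Also,

$$1-e^{-B_f(se_k)}=\tfrac12\big\|\sqrt f-\sqrt{f(\cdot-se_k)}\big\|_2^2\le \tfrac18s^2J_k(f).\tag{3}$$

Finally, let $\bar d(U,W)$ be the smallest expected number of coordinates in which $U$ and $W$ differ, over all couplings of their laws. The minimum is attained, and $\bar d$ obeys the triangle inequality. We write $\odot$ for the coordinatewise product, $G$ for a standard Gaussian vector, and $\gamma_b$ for the density of $b\odot G$. The letters $K,K_0,K_1,\dots$ denote universal constants.

## III. Accuracy of the Bhattacharyya Estimator

### A. Overview

**Theorem 1.** *Suppose that, in some affine coordinate system on $\mathbb R^d$, one of the following holds.*

- *(A) The components are $p_i=p(\cdot-\mu_i)$, where $p$ is an unconditional log-concave density.*
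- *(B) Each $p_i$ is a product of $d$ one-dimensional log-concave densities.*

*Then*

$$\hat I\le I\le K\,\hat I\,\ln\!\big(2+d/\hat I\big).$$

Thus $\hat I$ is within a constant factor of $I$ once $\hat I$ is of order $d$, and within a factor $O(\ln(2d))$ whenever $\hat I\ge1$.

To prove this, we replace each component by a slightly broader density, against which KL divergences are controlled by Bhattacharyya distances.

**Proposition 2.** *Assume (A) or (B), let $0<\eta\le1/2$, and put $\lambda:=K_0\ln(1/\eta)$ for a suitable universal $K_0\ge2$. There are densities $q_1,\dots,q_N$, independent of the weights, such that for all $i,j$,*

$$\mathrm{KL}(p_i\Vert q_j)\le\lambda\big(\mathrm{BD}(p_i\Vert p_j)+\eta d\big).$$

The theorem follows quickly. For any probability vector $c$,

$$
\begin{aligned}
\mathrm{KL}\Big(p_i\,\Big\Vert\sum_jc_jq_j\Big)&\overset{(a)}{\le}\lambda\eta d-\ln\sum_jc_j\,e^{-\lambda\,\mathrm{BD}(p_i\Vert p_j)}\\
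&\overset{(b)}{\le}\lambda\Big(\eta d-\ln\sum_jc_j\,e^{-\mathrm{BD}(p_i\Vert p_j)}\Big).
\end{aligned}\tag{4}
$$

Step (a) combines (1) with Proposition 2. Step (b) is Jensen's inequality, since $\lambda\ge1$. Averaging over $i$ and using (1) gives $I\le\lambda(\eta d+\hat I)$. The choice $1/\eta=2+d/\hat I$ has $\eta d\le\hat I$, and proves Theorem 1 with $K=2K_0$.

The rest of this section proves Proposition 2 under (A). Let $Z$ have density $p=e^{-V}$. We will construct one density $q$, depending only on $p$ and $\eta$, such that

$$\mathrm{KL}\big(p(\cdot-t)\Vert q\big)\le4\eta d+K_1\ln(1/\eta)\,B_p(t)\qquad\text{for all }t\in\mathbb R^d.\tag{5}$$

Then $q_j:=q(\cdot-\mu_j)$ has the required property.

We may assume that $B_p(t)<\infty$. We may also assume that every $t_k\ne0$, because the left side of (5) is lower semicontinuous in $t$ and $e^{-B_p}$ is continuous.

### B. Symmetric Noise Changes Few Coordinates

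Let $W$ have a smooth log-concave density $f$ with finite Fisher information. Let $\xi$ be independent of $W$, with independent symmetric coordinates. We show that

$$\bar d(W+\xi,\,W)\le\frac12\sum_k\mathrm E[\xi_k^2]\,J_k(f).\tag{6}$$

Fix $k$ and $s$, and write $f_\pm:=f(\cdot\pm se_k)$. Log-concavity gives $f\ge\sqrt{f_+f_-}$, so

$$\tfrac12(f_++f_-)-f\le\tfrac12\big(\sqrt{f_+}-\sqrt{f_-}\big)^2 .$$

Integrating the positive part and using (3), the total variation distance between $\frac12(f_++f_-)$ and $f$ is at most $\frac12s^2J_k(f)$. Averaging over $s=|\xi_k|$, the total variation distance between $W+\xi_ke_k$ and $W$ is at most $\frac12\mathrm E[\xi_k^2]J_k(f)$.

We now add the coordinates of $\xi$ one at a time, as in Lindeberg's method. Put $W^{(k)}:=W+\sum_{l\le k}\xi_le_l$. Adding independent noise cannot increase total variation, so the same bound holds between $W^{(k)}$ and $W^{(k-1)}$.

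These two vectors have the same marginal law on the coordinates other than $k$. Couple those coordinates identically, and couple the conditional laws of coordinate $k$ maximally. Then $\bar d(W^{(k)},W^{(k-1)})$ is at most their total variation distance. Summing over $k$ proves (6).

### C. From the Bhattacharyya Distance to a Coupling

The density $p$ may have infinite Fisher information, so we apply (6) after smoothing. For $b\in(0,\infty)^d$, Appendix A proves that

$$\sum_kb_k^2\,J_k(p*\gamma_b)\le60\,B_p(2b).\tag{7}$$

Take $b_k:=|t_k|/2$. Let $\varepsilon$ be a vector of independent uniform signs, with $Z,\varepsilon,G$ independent. By (6) and (7),

$$\bar d\big(Z+b\odot G+t\odot\varepsilon,\;Z+b\odot G\big)\le2\sum_kb_k^2J_k(p*\gamma_b)\le120\,B_p(t).$$

Next we remove the Gaussian one scale at a time. Let $Z_n:=Z+2^{-n}b\odot G$. In law, $Z_{n-1}$ is $Z_n$ plus independent Gaussian noise with variances $3\cdot4^{-n}b_k^2$. By (6), (7) and (2),

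$$\bar d(Z_{n-1},Z_n)\le\tfrac32\cdot60\,B_p(2^{-n}t)\le90\cdot2^{-n}B_p(t).$$

As $n\to\infty$, $Z_n\to Z$ in total variation, and hence in $\bar d$. Summing gives

$$\bar d\big(Z+t\odot\varepsilon+b\odot G,\;Z\big)\le210\,B_p(t).\tag{8}$$

We need a statement about $U:=Z+t\odot\varepsilon$, without the Gaussian. This vector is the midpoint of $U^\pm:=U\pm b\odot G$, and (8) applies to both $U^+$ and $U^-$. Draw $Y^+$ given $U^+$, and $Y^-$ given $U^-$, from an optimal coupling. Each of $Y^\pm$ has density $p$. Define

$$A:=\{k:\ U_k^+\ne Y_k^+\text{ or }U_k^-\ne Y_k^-\},\qquad Y_k:=\tfrac12\big(|Y_k^+|+|Y_k^-|\big).$$

Then

$$\mathrm E|A|\le420\,B_p(t),\qquad |U_k|\le Y_k\ \ (k\notin A),\qquad \mathrm E\,V(Y)\le H(p).\tag{9}$$

The last inequality holds because $V$ is convex and unconditional, so that $V(Y)\le\frac12V(Y^+)+\frac12V(Y^-)$.

### D. Upper Bound

It remains to pay for the coordinates in $A$. The principle that closeness in $\bar d$ controls entropy is familiar; see Polyanskiy and Wu [12]. We use an explicit reference density.

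Let $m_k$ be the marginal density of $Z_k$, and set $\sigma_k:=1/(2m_k(0))$. Appendix B shows that, for $u\ge0$,

$$\Pr(|Z_k|\le u\sigma_k)\le u,\qquad\Pr(|Z_k|\ge u\sigma_k)\le e^{-u},\tag{10}$$

and that

$$\sum_{k:\,|t_k|>6\sigma_k}\frac{|t_k|}{\sigma_k}\le8\,B_p(t).\tag{11}$$

Starting from $Z$, replace each coordinate, independently with probability $\eta$, by an independent variable with density $\psi_k(x):=e^{-|x|/\sigma_k}/(2\sigma_k)$. The result has density

$$q(x):=\sum_{S\subseteq\{1,\dots,d\}}\eta^{|S|}(1-\eta)^{d-|S|}\,p^{S^c}(x_{S^c})\prod_{k\in S}\psi_k(x_k),$$

where $p^{S^c}$ is the marginal of $p$ on the coordinates outside $S$. Both $p$ and $q$ are unconditional, so

$$\mathrm{KL}\big(p(\cdot-t)\Vert q\big)=\mathrm E[-\ln q(U)]-H(p).$$

To bound $q(U)$ from below, keep only the term $S=A$. Since $p$ is nonincreasing in each $|x_k|$, (9) gives

$$p^{A^c}(U_{A^c})\ge\int_{|w_k|\le Y_k,\;k\in A}p(U_{A^c},w)\,dw\ge p(Y)\prod_{k\in A}2Y_k\ge p(Y)\prod_{k\in A}|Y_k^+| .$$

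Using $-\ln(1-\eta)\le2\eta$, we obtain

$$-\ln q(U)\le V(Y)+2\eta d+\sum_{k\in A}\left[\ln\frac2\eta+\ln\frac{\sigma_k}{|Y_k^+|}+\frac{|Z_k|}{\sigma_k}+\frac{|t_k|}{\sigma_k}\right].$$

Write $\ell:=\ln(1/\eta)$. By (10), each variable $\zeta=\ln(\sigma_k/|Y_k^+|)$ or $\zeta=|Z_k|/\sigma_k$ satisfies $\Pr(\zeta>u)\le e^{-u}$ for $u\ge0$. Therefore $\mathrm E(\zeta-\ell)_+\le\eta$. Whatever the dependence between $\zeta$ and $A$,

$$\mathrm E\big[\zeta\,\mathbf 1\{k\in A\}\big]\le\ell\Pr(k\in A)+\eta .$$

By (11), the terms $|t_k|/\sigma_k$ contribute at most $6|A|+8B_p(t)$. Taking expectations and using (9),

$$\mathrm{KL}\big(p(\cdot-t)\Vert q\big)\le4\eta d+\big[420\,(3\ell+6+\ln2)+8\big]B_p(t).$$

Since $\ell\ge\ln2$, this proves (5), and with it Theorem 1 under (A).

## IV. Mixtures of Product Densities

Under (B), both KL and BD add over coordinates. It is therefore enough to prove Proposition 2 for $d=1$ and take products of the reference densities. In one dimension, the classical device of mixing with a heavy-tailed density works [2, 9].

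Let $f$ and $r$ be log-concave densities on $\mathbb R$, and put $\beta:=\mathrm{BD}(r\Vert f)$, which we may assume finite. After an affine change depending only on $f$, the maximum of $f$ is $f(0)=1$. Define

$$q:=(1-\eta)f+\eta\psi,\qquad\psi(x):=\tfrac12(1+|x|)^{-2}.$$

If $f(x)=e^{-u}$, integrating $f$ between $0$ and $x$ gives $1\ge|x|(1-e^{-u})/u\ge|x|/(1+u)$. Hence $f(x)\le e^{1-|x|}$. Likewise, if $r$ has maximum $1/s$ at the point $m$, then $r(x)\le s^{-1}e^{1-|x-m|/s}$. With $\bar s:=\max(1,s)$,

$$e^{-\beta}\le\frac e{\sqrt s}\int e^{-|x|/2-|x-m|/(2s)}dx\le8e\cdot\exp\!\Big(-\frac{|\ln s|}2-\frac{|m|}{4\bar s}\Big).$$

In the last step, half of the exponent is bounded using $|x|+|x-m|\ge|m|$, and the other half is integrated. It follows that $|\ln s|$ and $\ln(1+|m|)$ are $O(1+\beta)$. Since $(1+u)^2e^{-u}\le4/e$ for $u\ge0$,

$$\sup\frac rq\le\frac1\eta\sup\frac r\psi\le\frac{8\,\bar s^2(1+|m|)^2}{\eta s}\le\frac{e^{K_2(1+\beta)}}\eta .$$

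We now use the standard inequality [10]

$$\mathrm{KL}(r\Vert q)\le\Big(2+\ln\sup\frac rq\Big)\int(\sqrt r-\sqrt q)^2,$$

which follows by integrating $u\ln u-u+1\le(2+\ln_+u)(\sqrt u-1)^2$ against $q$, with $u=r/q$. The triangle inequality bounds the integral by $4\min(1,\beta)+4\eta$. Hence

$$\mathrm{KL}(r\Vert q)\le K_3\ln(1/\eta)\,(\beta+\eta).$$

This completes the proofs of Proposition 2 and Theorem 1.

## V. Limits of Pairwise Estimation

### A. The Logarithm Is Necessary

Call a quantity *pairwise-invariant* if it depends on two densities and is unchanged when the same volume-preserving change of variables is applied to both. Examples are the component entropies, all $f$-divergences, the Chernoff divergences and the overlap $\int p_ip_j$. Distances that use the geometry of $\mathbb R^d$, such as Wasserstein distances, are not included.

**Theorem 3.** *Let $n\ge2$ be a power of two, let $r\ge1$ be an integer, and let $d\ge rn$. There are two equally weighted mixtures, each of $n^r$ translates of the uniform density on $[0,1]^d$, that agree in every pairwise-invariant quantity for every pair of labels. Their common estimate satisfies $r\ln\frac85\le\hat I\le r\ln4$, while their mutual informations satisfy*

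$$I\ge\tfrac r2\ln n,\qquad I'\le4r\ln2 .$$

To show this, first take $r=1$ and $d=n$. In the first mixture, shift the cube by $e_i/2$ for $i=1,\dots,n$. Any two components overlap in volume $1/4$. With probability $1/2$, the shifted coordinate exceeds $1$ and reveals the label. Hence $I\ge\frac12\ln n$.

In the second mixture, shift the cube by $a\,h_i$. Here $h_1,\dots,h_n\in\{0,1\}^n$ are Hadamard codewords, any two of which differ in exactly $n/2$ places. Choose $a$ so that $(1-a)^{n/2}=1/4$. The overlaps are again $1/4$, and $na\le4\ln2$. This mixture is supported in $[0,1+a]^n$ and its components have entropy zero, so

$$I'\le n\ln(1+a)\le4\ln2 .$$

Two pairs of unit-volume sets with equal overlaps are related by a volume-preserving map, up to null sets. All pairwise-invariant quantities therefore agree, and $\hat I=-\ln\big(\frac1n+\frac{n-1}{4n}\big)$.

For general $r$, take $r$ independent copies and add unshifted coordinates if $d>rn$. The overlaps still agree, and $I$, $I'$ and $\hat I$ are all multiplied by $r$. This proves the theorem.

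These mixtures satisfy both (A) and (B). Any interval for the mutual information that is computed from the weights and pairwise-invariant quantities must contain both $I$ and $I'$. The ratio of its endpoints is then at least $\frac18\log_2n$. When $d=rn$, the number $n$ is of order $d/\hat I$. The factor in Theorem 1 thus has the optimal order, among all such estimators, throughout the range $1\lesssim\hat I\lesssim d$.

### B. The Role of the Assumptions

Log-concavity cannot be dropped, even for $d=1$. Let $p$ be the equal mixture of the uniform densities on $[-1,1]$ and $[-\frac1{2N},\frac1{2N}]$, and take $N$ equally weighted shifts $i/N$. The broad parts overlap enough to give $\hat I\le\ln4$. On the other hand, $p_X\le1$ and $H(p)\le\frac32\ln2-\frac12\ln N$. Hence $I\ge\frac12\ln N-\frac32\ln2$.

Nor is it enough for each component to be unconditional in its own basis. Take the Gaussians $\mathcal N(0,\mathrm{Id}+d^4vv^T)$, equally weighted over $v\in\{\pm1\}^d$ with $v_1=1$. The determinant formula for the Bhattacharyya distance gives $\hat I\le\frac12\ln(1+d^5)$. The signs of a sample equal $\pm v$ with probability at least $1-1/d$. By Fano's inequality, $I$ is of order $d$.

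## VI. Estimating Channel Capacity

Consider the channel $X=t+Z$, with input $t$ restricted to an arbitrary set $\mathcal S\subseteq\mathbb R^d$, and noise $Z$ of density $p$. Its capacity and its cutoff rate [13] are

$$\mathsf{Cap}:=\sup I,\qquad R_0:=\sup\Big[-\ln\sum_{i,j}c_ic_j\,e^{-B_p(t_i-t_j)}\Big],$$

with both suprema over finitely supported input distributions on $\mathcal S$. The cutoff rate depends only on pairs of inputs. For general channels, such as erasure channels with large alphabets, $\mathsf{Cap}/R_0$ is unbounded.

**Corollary 4.** *Suppose that, in some affine coordinates, the noise density is log-concave and is either unconditional or a product. If $0<R_0<\infty$, then*

$$R_0\le\mathsf{Cap}\le K\,R_0\ln(2+d/R_0).$$

The lower bound is classical, and also follows from Jensen's inequality and $\hat I\le I$.

For the upper bound, fix inputs $t_1,\dots,t_N$ and put $M_{ij}:=e^{-B_p(t_i-t_j)}$. Let $c^*$ minimize $c^TMc$ over probability vectors. First-order optimality gives, for every $i$,

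$$(Mc^*)_i\ge c^{*T}Mc^*\ge e^{-R_0}.$$

By (4), the density $\bar q:=\sum_jc_j^*q_j$ satisfies $\mathrm{KL}(p_i\Vert\bar q)\le\lambda(\eta d+R_0)$ for every $i$. By (1), the same bound holds for $I$ under any weights on these inputs. Choosing $1/\eta=2+d/R_0$ proves the corollary.

The logarithm is again necessary. For uniform noise on the unit cube and $\mathcal S=\{e_1/2,\dots,e_d/2\}$, we have $R_0\le\ln4$ and $\mathsf{Cap}\ge\frac12\ln d$.

## VII. Discussion

We have determined the worst-case accuracy of pairwise estimation for translates of unconditional log-concave densities and for products of log-concave densities. On these classes, the Bhattacharyya estimator recovers $H(X)-H(X|C)$ up to a factor $O(\ln(2+d/\hat I))$, and other pairwise divergences cannot improve this order. This gives one answer to the optimality question raised in [1].

The proof also supplies an upper bound of the same form as the estimators in [1]. Averaging step (a) of (4) shows that $H(X)$ is at most $\lambda\eta d$ plus the pairwise estimator with distance $\lambda\,\mathrm{BD}$. This distance is finite whenever two components overlap, even if their KL divergence is infinite. Our constants are large and have not been optimized, so the result establishes an order of accuracy rather than a sharp numerical error bar.

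We have not proved Theorem 1 for translates of a general log-concave density. Inequality (6) holds without symmetry, but we use unconditionality to randomize the signs of the shift and to compare the reference density with $p$. Whether the same logarithmic bound holds for every log-concave kernel remains open.

## Appendix A: The Bhattacharyya Distance Bounds the Smoothed Fisher Information

We prove (7). After rescaling the coordinates, assume $b=\mathbf 1:=(1,\dots,1)$. Write $f:=p*\gamma_{\mathbf 1}=e^{-F}$ and $B:=B_f$.

The function $F$ is smooth and convex, and $\nabla^2F(x)=\mathrm{Id}-\mathrm{Cov}(Z\mid Z+G=x)\preceq\mathrm{Id}$. For such a function [14, Theorem 2.1.5],

$$F(y)-F(x)-\nabla F(x)\cdot(y-x)\ge\tfrac12|\nabla F(x)-\nabla F(y)|^2 .$$

Symmetrizing this inequality, and separately applying it at the midpoint of $x$ and $y$, gives

$$|\nabla F(x)-\nabla F(y)|^2\le(x-y)\cdot\big(\nabla F(x)-\nabla F(y)\big),\tag{12}$$

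$$\tfrac18|\nabla F(x)-\nabla F(y)|^2\le\tfrac12F(x)+\tfrac12F(y)-F\big(\tfrac{x+y}2\big).\tag{13}$$

Fix $t$, and consider the probability density $\rho(x):=e^{B(t)}\sqrt{f(x)f(x-t)}$. Write $u:=\nabla F(x)$ and $v:=\nabla F(x-t)$. Since $f$ decays exponentially and $\nabla F$ is Lipschitz, we may differentiate under the integral and integrate by parts. This gives $\mathrm E_\rho[u+v]=0$ and

$$\nabla B(t)=\tfrac14\mathrm E_\rho[u-v],\qquad\partial_k^2B(t)=\tfrac14\mathrm E_\rho[u_kv_k]+\big(\partial_kB(t)\big)^2 .\tag{14}$$

By (12) and (14),

$$\mathrm E_\rho|u-v|^2\le4\,t\cdot\nabla B(t).\tag{15}$$

Next we compare Fisher information under $f$ and under $\rho$, using the Prékopa–Leindler inequality in the manner of Maurey [15] and Bobkov and Ledoux [16]. For weights $w\in[0,1]^d$, define

$$R(x):=\Big(\sum_kw_k\big(\partial_kF(x)\big)^2\Big)^{1/2}.$$

Then

$$|\nabla F(x)-\nabla F(y)|^2\ge\big(R(x)-R(y)\big)^2\ge\tfrac12R(x)^2-R(y)^2 .$$

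Together with (13), this says that

$$F\big(\tfrac{x+y}2\big)\le\tfrac12\Big[F(x)-\tfrac18R(x)^2\Big]+\tfrac12\Big[F(y)+\tfrac14R(y)^2\Big].$$

Therefore

$$\tfrac18\mathrm E_fR^2\overset{(a)}{\le}\ln\mathrm E_fe^{R^2/8}\overset{(b)}{\le}-\ln\mathrm E_fe^{-R^2/4}\overset{(c)}{\le}\tfrac14\mathrm E_\rho R^2+\mathrm{KL}(\rho\Vert f).$$

Here (a) is Jensen's inequality, (b) is the Prékopa–Leindler inequality, and (c) is the Gibbs variational principle. Since $\mathrm{KL}(\rho\Vert f)+\mathrm{KL}(\rho\Vert f(\cdot-t))=2B(t)$, we conclude that

$$\mathrm E_\rho R^2\ge\tfrac12\sum_kw_kJ_k(f)-8B(t).\tag{16}$$

Now $u_kv_k\ge\frac12u_k^2-\frac12(u_k-v_k)^2$. Combining (14), (15) and (16) gives, for every $t$ and every $w\in[0,1]^d$,

$$\sum_kw_k\,\partial_k^2B(t)\ge\frac1{16}\sum_kw_kJ_k(f)-B(t)-\frac12\,t\cdot\nabla B(t).$$

Take $t=T$ uniform on $[-1,1]^d$, and take $w_k=1-T_k^2$. Then $\mathrm Ew_k=2/3$. Integration by parts gives $\mathrm E[w_k\,\partial_k^2B(T)]=2\,\mathrm E[T_k\,\partial_kB(T)]$. Hence

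$$
\begin{aligned}
\frac1{24}\sum_kJ_k(f)&\le\mathrm E\Big[B(T)+\tfrac52\,T\cdot\nabla B(T)\Big]\\
&\overset{(d)}{\le}\tfrac52\,\mathrm E\,B(2T)\overset{(e)}{\le}\tfrac52\,B_p(2\cdot\mathbf 1).
\end{aligned}
$$

Step (d) uses $B\ge0$ and the convexity inequality $B(t)+t\cdot\nabla B(t)\le B(2t)$. Step (e) uses $B\le B_p$ and the monotonicity of $B_p$ in each $|t_k|$. This proves (7).

## Appendix B: Large Coordinates of a Shift Are Controlled by Its Bhattacharyya Distance

The marginal $m_k$ is even and log-concave, so it is maximal and continuous at $0$. This gives the first part of (10).

The second part is a special case of a joint tail bound, of the type proved by Bobkov and Nazarov [17]. For $u\in[0,\infty)^d$,

$$\Phi(u):=\Pr\big(|Z_k|\ge u_k\sigma_k\text{ for all }k\big)\le e^{-\sum_ku_k}.\tag{17}$$

To see this, note that $\Phi(u)=2^d\Pr(Z_k\ge u_k\sigma_k\text{ for all }k)$. Thus $\Phi$ is log-concave on $[0,\infty)^d$, with $\Phi(0)=1$. The two-dimensional marginals of $p$ are bounded, so inclusion–exclusion gives $1-\Phi(su)=s\sum_ku_k+o(s)$ as $s\downarrow0$. By concavity,

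$$\ln\Phi(u)\le\lim_{s\downarrow0}s^{-1}\ln\Phi(su)=-\sum_ku_k .$$

To prove (11), let $L:=\{k:|t_k|>6\sigma_k\}$ and $\Sigma:=\sum_{k\in L}|t_k|/\sigma_k$. For every $x$ and $k\in L$, either $|x_k|\ge|t_k|/2$ or $|x_k-t_k|\ge|t_k|/2$. Split $\mathbb R^d$ into $2^{|L|}$ regions according to the set of $k\in L$ for which the first alternative holds. On each region, the Cauchy–Schwarz inequality and (17) bound the integral of $\sqrt{p(x)p(x-t)}$ by $e^{-\Sigma/4}$. Since $|L|\le\Sigma/6$,

$$e^{-B_p(t)}\le2^{|L|}e^{-\Sigma/4}\le e^{-\Sigma/8},$$

which is (11).
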